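# A Short Proof of the Minimax Rule for Representation Coefficients From Generalized Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The samples of a signal rarely determine its coefficients in a prescribed representation. Dvorkind, Kirshner, Eldar and Porat showed that, for a norm-bounded signal in a Hilbert space with exact generalized samples, the worst-case squared error has a unique minimizer: the coefficient sequence of the projection of the signal onto the sampling space. We give a short proof under the original assumptions, namely bounded analysis and sampling transformations, a closed sampling range, and samples that are compatible with the norm bound. A signal and its mirror image in the sampling space cannot be told apart. Averaging their squared errors gives optimality, uniqueness and a sharp bound on the cost of any other choice, all in one inequality. The ingredients are classical. The simplification is that a single step replaces the separate arguments for optimality and uniqueness.

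## I. Introduction

An acquisition device measures the inner products of a signal $\mathbf{x}$ with sampling functions $\{\mathbf{s}_n\}$ that are fixed by the hardware. Subsequent processing, such as a wavelet or Gabor analysis, often calls for inner products with a different family $\{\mathbf{w}_n\}$. The second sequence must then be estimated from the first.

A worst-case treatment of this task was given by Dvorkind, Kirshner, Eldar and Porat [1], building on [2]. Their main result [1, Theorem 2] identifies the unique minimax estimate when the signal has bounded norm. Its proof parametrizes the admissible signals, rotates the phase of a worst-case signal, exchanges minimization with maximization, and then checks attainment of the resulting bound and uniqueness.

A shorter route is available in the older theory of optimal recovery. The admissible signals form the *hypercircle* of Golomb and Weinberger [3], which is symmetric about its element of least norm. By the triangle inequality, the image of this element under a linear map is a minimax estimate, or *Chebyshev center*; see [4], [5], and [6] for a recent treatment. A second argument shows that a bounded set in a Hilbert space has only one Chebyshev center. Both parts are set out by Binev *et al.* [7, Lemma 2.1, Remark 2.2 and Theorem 2.8] for recovery of the signal itself from finitely many measurements, and they carry over to the setting of [1]. This is the simplest earlier route to the full statement that we know of, and it is the closest to ours.

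In this paper we keep the symmetry and replace the two arguments that follow it by one application of the parallelogram law. This has three benefits. First, neither the admissible set nor the minimax value has to be computed. Second, optimality and uniqueness are read off the same inequality. Third, no worst-case signal is needed, which is useful because there may be none.

We claim no new principle. The symmetry comes from [3]–[5], and it also underlies the phase rotation in [1]. Averaging over two indistinguishable inputs is the familiar two-point device of statistical decision theory. The quadratic bound that we obtain is a known property of Chebyshev centers in Hilbert space (see [8] for a survey of that subject). Our contribution is only the shorter derivation, which specialists may regard as implicit in these works.

Section II fixes the notation, and Section III states the problem. The proof is given in Section IV and compared with the earlier ones in Section V. Section VI presents an example.

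## II. Mathematical Preliminaries

Signals, written in bold, belong to a real or complex Hilbert space $\mathcal{H}$ of any dimension. Sequences belong to $l_2$ over the same scalars. The set transformations $S,W:l_2\to\mathcal{H}$ are given by $Sa=\sum_n a[n]\mathbf{s}_n$ and $Wa=\sum_n a[n]\mathbf{w}_n$. Thus $S^*\mathbf{x}$ is the sample sequence of $\mathbf{x}$, and $W^*\mathbf{x}$ is its coefficient sequence. As in [1], both transformations are bounded and the range $\mathcal{S}$ of $S$ is closed. We need no condition on the range of $W$.

We use three elementary facts. First, since $\langle Sa,\mathbf{v}\rangle=\langle a,S^*\mathbf{v}\rangle$ for all $a$,

$$S^*\mathbf{v}=0\iff \mathbf{v}\perp\mathcal{S}. \tag{1}$$

Second, expanding the squares gives the parallelogram law

$$\tfrac12\|a+b\|^2+\tfrac12\|a-b\|^2=\|a\|^2+\|b\|^2. \tag{2}$$

Third, the orthogonal projection onto $\mathcal{S}$ is

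$$P_{\mathcal{S}}=S(S^*S)^\dagger S^*, \tag{3}$$

where $\dagger$ denotes the Moore-Penrose pseudo inverse.

Formula (3) is standard, and is taken as known in [1]. To check it, put $G=S^*S$ and write $P_{\mathcal{S}}\mathbf{x}=Sa$, so that $S^*\mathbf{x}=Ga$ by (1). The signal $\mathbf{y}=SG^\dagger S^*\mathbf{x}$ lies in $\mathcal{S}$ and satisfies $S^*\mathbf{y}=GG^\dagger Ga=Ga=S^*\mathbf{x}$. Hence $\mathbf{x}-\mathbf{y}\perp\mathcal{S}$, which means that $\mathbf{y}=P_{\mathcal{S}}\mathbf{x}$.

## III. Problem Formulation

We are given a sample sequence $c$ and a finite bound $L$ on the norm of the signal. The admissible signals are

$$\mathcal{D}=\{\mathbf{x}\in\mathcal{H}\mid S^*\mathbf{x}=c,\ \|\mathbf{x}\|\le L\}.$$

This set is nonempty, as it contains the signal that was sampled. The cost of an estimate $d\in l_2$ is

$$J(d)=\sup_{\mathbf{x}\in\mathcal{D}}\|W^*\mathbf{x}-d\|_{l_2}^2. \tag{4}$$

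It is finite, because $J(d)\le(\|W\|L+\|d\|_{l_2})^2$. The problem is to minimize $J$.

In [1] the supremum in (4) is written as a maximum. The two agree whenever the maximum exists, and Section VI shows that it need not exist.

## IV. Minimax Approximation by Reflection

The following theorem is [1, Theorem 2], together with a quantitative form of its uniqueness assertion.

**Theorem 1:** Let $S$ and $W$ be bounded, let $S$ have closed range, and let $\mathcal{D}$ be nonempty. Define

$$\hat d=W^*S(S^*S)^\dagger c.$$

Then every $d\in l_2$ satisfies

$$J(d)\ \ge\ J(\hat d)+\|d-\hat d\|_{l_2}^2. \tag{5}$$

In particular, $\hat d$ is the unique minimizer of $J$.

*Proof:* Take any $\mathbf{x}\in\mathcal{D}$ and write $\mathbf{x}=P_{\mathcal{S}}\mathbf{x}+\mathbf{v}$, with $\mathbf{v}\perp\mathcal{S}$. Its mirror image $\mathbf{x}'=P_{\mathcal{S}}\mathbf{x}-\mathbf{v}$ has the same samples by (1), and the same norm by orthogonality. Hence $\mathbf{x}'\in\mathcal{D}$.

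By (3), $W^*P_{\mathcal{S}}\mathbf{x}=\hat d$, so the errors of $d$ at $\mathbf{x}$ and $\mathbf{x}'$ are $(\hat d-d)\pm(W^*\mathbf{x}-\hat d)$. Therefore, by (2),

$$J(d)\ \ge\ \tfrac12\|W^*\mathbf{x}-d\|_{l_2}^2+\tfrac12\|W^*\mathbf{x}'-d\|_{l_2}^2\ =\ \|W^*\mathbf{x}-\hat d\|_{l_2}^2+\|d-\hat d\|_{l_2}^2. \tag{6}$$

Taking the supremum over $\mathbf{x}\in\mathcal{D}$ gives (5). Since $J(\hat d)$ is finite, $J(d)>J(\hat d)$ whenever $d\ne\hat d$. □

### A. Other Quantities of Interest

The closed range of $S$ served only to express the projection by formula (3). The only properties of $W^*$ that were used are that it is linear, bounded and takes values in a Hilbert space. This leads to the following proposition.

**Proposition 1:** Let $S$ be bounded, let $\mathcal{S}$ be the closure of its range, and let $\mathcal{D}$ be nonempty. Let $Q$ be a bounded linear map from $\mathcal{H}$ to a Hilbert space $\mathcal{K}$. Then all signals in $\mathcal{D}$ have the same projection $\hat{\mathbf{x}}$ onto $\mathcal{S}$, and $Q\hat{\mathbf{x}}$ is the unique minimizer over $d\in\mathcal{K}$ of $\sup_{\mathbf{x}\in\mathcal{D}}\|Q\mathbf{x}-d\|^2$.

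*Proof:* By continuity of the inner product, (1) still holds. Two signals in $\mathcal{D}$ therefore differ by a vector orthogonal to $\mathcal{S}$, so their projections coincide. The proof of Theorem 1 now applies with $Q$ in place of $W^*$ and $Q\hat{\mathbf{x}}$ in place of $\hat d$. □

The choice $Q=I$ gives [1, Proposition 1]. For the smoothness constraint of [1], take $\mathcal{H}$ to be the Sobolev space $W_2^1$. The $L_2$ sampling and analysis operators remain bounded on this space, since $\|\mathbf{x}\|_{L_2}\le\|\mathbf{x}\|_{W_2^1}$. Proposition 1 then gives the solution in the projection form of [1, Corollary 2].

## V. Comparison With Earlier Proofs

### A. The Original Proof

The proof in [1] expands the squared error of one signal, which leaves a cross term. Most of the work goes into that term. It is first converted into an absolute value by rotating a maximizing signal, with a separate case when it vanishes. It is then removed by exchanging the minimum and the maximum.

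In (6) the cross terms of $\mathbf{x}$ and $\mathbf{x}'$ cancel. The maximizer, the rotation, the case distinction and the exchange are thus all unnecessary.

### B. The Chebyshev Center Proof

In our notation, the route through [3]–[5] and [7] has three steps.

1. The set $\mathcal{D}$ is symmetric: $\mathbf{x}\in\mathcal{D}$ implies $\mathbf{x}'\in\mathcal{D}$.

2. Optimality follows from the triangle inequality, since
$$2\|W^*\mathbf{x}-\hat d\|=\|W^*\mathbf{x}-W^*\mathbf{x}'\|\le\|W^*\mathbf{x}-d\|+\|W^*\mathbf{x}'-d\|. \tag{7}$$

3. For uniqueness, the parallelogram law is applied to two estimates at one signal. Taking the supremum yields
$$J\!\left(\tfrac{d_1+d_2}{2}\right)\le\tfrac12J(d_1)+\tfrac12J(d_2)-\tfrac14\|d_1-d_2\|_{l_2}^2, \tag{8}$$
so the midpoint of two distinct minimizers would be better than both.

Our proof shares the first step. It then applies the parallelogram law to *two signals and one estimate*. This takes no more work than the third step, and it makes the second step redundant. It also gives the sharp coefficient $1$ in (5) directly, whereas setting $d_1=\hat d$ in (8) and using optimality gives the coefficient $\tfrac12$.

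The saving over this route is therefore one step out of three, and it concerns the full theorem. If uniqueness is not required, then the first two steps are as short as our proof, and they apply to any norm on the error.

## VI. An Example

Let $\{\mathbf{s}_n\}_{n\ge1}$ and $\{\mathbf{u}_n\}_{n\ge1}$ together form an orthonormal set in $L_2$, and let

$$\mathbf{w}_n=\sqrt{1/n}\;\mathbf{s}_n+\sqrt{1-1/n}\;\mathbf{u}_n.$$

The sampling and analysis families are both orthonormal, so all the assumptions of [1] hold. Take $c=0$ and $L=1$, for which $\hat d=0$. For $d_\tau=(\tau,0,0,\dots)$ and $\mathbf{x}\in\mathcal{D}$,

$$\|W^*\mathbf{x}-d_\tau\|_{l_2}^2=|\tau|^2+\sum_{n\ge2}\left(1-\tfrac1n\right)|\langle\mathbf{u}_n,\mathbf{x}\rangle|^2.$$

Every weight in the sum is less than $1$, so by Bessel's inequality the sum is strictly less than $1$. At $\mathbf{x}=\mathbf{u}_n$ it equals $1-1/n$. Hence $J(d_\tau)=1+|\tau|^2$, and we can draw three conclusions.

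First, equality holds in (5) for every $d_\tau$. The coefficient of $\|d-\hat d\|_{l_2}^2$ therefore cannot be increased.

Second, no admissible signal attains $J(d_\tau)$. The maximizer selected in the proof of [1] may thus fail to exist. That proof is easily repaired by rotating every admissible signal, while in (6) the issue does not arise.

Third, the worst-case $l_\infty$ error of $d_\tau$ is $\max\{|\tau|,1\}$. Since (7) also holds in this norm, $\hat d=0$ is still optimal, and then so is every $d_\tau$ with $|\tau|\le1$. Symmetry and the triangle inequality alone therefore cannot give uniqueness, so the proof in Section V-B could not be shortened by simply dropping its third step.

## VII. Summary

The minimax theorem of [1] was derived, under its original assumptions, from one reflection and one use of the parallelogram law. The reflection pairs each admissible signal with another one, and the mean squared error of an estimate $d$ over the pair exceeds that of $\hat d$ by exactly $\|d-\hat d\|_{l_2}^2$. Optimality and uniqueness follow together, in real or complex Hilbert spaces, whether or not a worst-case signal exists.

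## References

[1] T. G. Dvorkind, H. Kirshner, Y. C. Eldar, and M. Porat, "Minimax approximation of representation coefficients from generalized samples," Technion, CCIT Report 582, Apr. 2006. Journal version: *IEEE Trans. Signal Processing*, vol. 55, no. 9, Sep. 2007. Statement numbers refer to the report.

[2] Y. C. Eldar and T. G. Dvorkind, "A minimum squared-error framework for generalized sampling," *IEEE Trans. Signal Processing*, vol. 54, no. 6, pp. 2155–2167, Jun. 2006.

[3] M. Golomb and H. F. Weinberger, "Optimal approximation and error bounds," in *On Numerical Approximation*, R. E. Langer, Ed. Madison, WI: Univ. of Wisconsin Press, 1959, pp. 117–190.

[4] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*. New York: Plenum, 1977, pp. 1–54.

[5] G. W. Wasilkowski and H. Woźniakowski, "Optimality of spline algorithms," Dept. of Computer Science, Carnegie-Mellon Univ., Tech. Rep., Dec. 1978.

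[6] S. Foucart, C. Liao, S. Shahrampour, and Y. Wang, "Learning from non-random data in Hilbert spaces: An optimal recovery perspective," arXiv:2006.03706, 2020.

[7] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk, "Data assimilation in reduced modeling," *SIAM/ASA J. Uncertainty Quantification*, vol. 5, no. 1, pp. 1–29, 2017. Statement numbers refer to arXiv:1506.04770.

[8] A. R. Alimov and I. G. Tsar'kov, "Chebyshev centres, Jung constants, and their applications," *Russian Math. Surveys*, vol. 74, no. 5, pp. 775–849, 2019.
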